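# Log-Concavity in Collective Graphical Models, One Row at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs sampler of Sheldon and Dietterich for collective graphical models can take long steps cheaply because its move size has a log-concave distribution. We give a short, self-contained proof of this theorem. The number of populations with given sufficient statistics is a product of multinomial coefficients, one for each row of each clique table. For a single row, log-concavity follows from the fact that an entry is at most the row sum. The same argument covers every move whose clique and separator entries lie in $\{-1,0,1\}$.

## 1 Introduction

Surveys often record how many individuals are in each state without recording which ones they are. A *collective graphical model* (CGM) [1] handles such data by working with the count tables of a population whose members are drawn independently from a graphical model. The sampler of [1] explores these tables by choosing a move $\mathbf z$ and replacing the current tables $\mathbf n$ by $\mathbf n+\delta\mathbf z$ for a random integer $\delta$.

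The range of $\delta$ can be as large as the population, so the method depends on drawing $\delta$ without listing its values. The main theorem of [1], Theorem 4 there, makes this possible: *for every degree-one or degree-two move, the distribution of $\delta$ is log-concave.* Devroye's generator [2] then applies. This paper gives a simpler proof of that theorem.

**Main concepts.** Consider birds moving among locations according to a Markov chain. The counts form a flow through the trellis of locations and times. To turn a flow into individual routes, we visit the nodes in time order and divide the birds at each node among its outgoing edges. A node with $N$ birds and outgoing flows $a_1,\dots,a_L$ offers $N!/(a_1!\cdots a_L!)$ choices.

Now push flow around a simple cycle, so that each $a_i$ and $N$ changes by at most one per step. The second difference of $\log k!$ is $\log(1+1/k)$, which decreases with $k$. Only the numerator $N!$ works against log-concavity. But $N$ cannot change unless some $a_i$ does, and since $a_i\le N$, that one edge compensates for it. The general proof is the same, with rows of tables in place of nodes.

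**Contributions.** We prove the theorem for all junction trees, positive potentials and population sizes, starting from the individual model and using no result of [1]. The simplification is that the factorization into rows is fixed before a move is chosen, and each row is log-concave by itself. We never determine which tables a move changes, separate its positive entries from its negative ones, or match the changed cells of two tables. The only property of the move that enters is the size of its entries. As a result, the proof also covers moves that are not of degree one or two.

**Related Work.** Sheldon and Dietterich [1] write the distribution of $\delta$ as a product over changed cliques divided by a product over changed separators, with each factor split according to the signs of the move. They pair separators with cliques and use properties of the two move types to show that each quotient is log-concave. Their full proof is in a supplement that we have not seen, so our comparison is with the outline in their Section 3.2. We know of no other proof. The idea of offsetting each separator against a clique and multiplying the resulting inequalities is theirs, and it survives here inside the multinomial coefficients.

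The distribution of the clique tables is due to Sundberg [3]. Its interpretation as a product of multinomials is mentioned in [1], and its expression in terms of potentials appears in [4]. We include the standard counting proof. Log-concavity of binomial and multinomial coefficients along lines has been studied in [5, 6], and we claim no novelty for the elementary case used below. Later work on CGMs obtains convexity after Stirling's approximation [7], or treats the exact objective on paths as a difference of convex functions [8].

## 2 Problem Setup

Let $V$ index finitely many variables with finite domains. Write $\mathcal X_A$ for the set of joint values of the variables in $A\subseteq V$. A population is an ordered list of $M$ independent draws from

$$p(\mathbf x)=\frac1Z\prod_{C\in\mathcal C}\phi_C(\mathbf x_C),\qquad \phi_C>0. \tag{1}$$

Its *clique table* $\mathbf n_C$ counts the individuals taking each value in $\mathcal X_C$. For an array $\mathbf u$, the *marginal* $\mathbf u\downarrow A$ is obtained by summing out the variables outside $A$.

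As in [1], the collection $\mathcal C$ covers $V$ and has a *junction tree*: a tree on $\mathcal C$ in which the cliques containing any given variable are connected. List the cliques as $C_1,\dots,C_K$ so that each $C_t$ with $t>1$ is adjacent to an earlier one. The *separator* $S_t$ is its intersection with that neighbor, and we put $S_1=\emptyset$. The junction tree property gives

$$S_t=C_t\cap(C_1\cup\dots\cup C_{t-1}). \tag{2}$$

**Definition 1.** *A* configuration *is a family $\mathbf n=\{\mathbf n_C\}_{C\in\mathcal C}$ of non-negative integer tables, each with total $M$, such that adjacent tables have the same marginal on their separator.*

**Building the CGM.** Arrange $\mathbf n_{C_t}$ as a matrix with rows indexed by $\mathcal X_{S_t}$ and columns indexed by $\mathcal X_{C_t\setminus S_t}$. Its row sums are the entries of $\mathbf n_{C_t}\downarrow S_t$. In particular, the first table is a single row with sum $M$. Let $r$ range over the rows of all $K$ matrices, and write $\mathbf n[r]$ for the vector of entries in row $r$. For a non-negative integer vector $\mathbf a$, put

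$$\operatorname{mult}(\mathbf a)=\frac{(\sum_i a_i)!}{\prod_i a_i!}.$$

**Lemma 1** (Sundberg [3]). *The probability that the clique tables equal a given configuration $\mathbf n$ is*

$$p(\mathbf n)=\Big(Z^{-M}\prod_{C\in\mathcal C}\prod_{i\in\mathcal X_C}\phi_C(i)^{n_C(i)}\Big)\prod_r\operatorname{mult}(\mathbf n[r]). \tag{3}$$

*Proof.* By (1), the factor in parentheses is the probability of any one population with these tables. To count such populations, assign values clique by clique. By (2), the variables of $C_t$ already assigned at step $t$ are those of $S_t$. Since adjacent tables agree, the number of individuals with each value of $S_t$ equals the sum of the corresponding row $r$. These individuals can be divided among the cells of that row in $\operatorname{mult}(\mathbf n[r])$ ways, whatever the earlier choices were. $\square$

## 3 Inference

### 3.1 Moves

**Definition 2.** *A* move *is a family $\mathbf z=\{\mathbf z_C\}_{C\in\mathcal C}$ of integer arrays, each with total zero, such that adjacent arrays have the same marginal on their separator. It is a* unit move *if these arrays and their separator marginals have all entries in $\{-1,0,1\}$.*

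Let $\mathbf e_i$ be the indicator array of the cell $i$. The *degree-one* and *degree-two* moves of [1], the latter taken from Dobra [9], are the families of clique marginals of

$$(\mathbf e_i-\mathbf e_{i'})\otimes\mathbf e_j
\qquad\text{and}\qquad
(\mathbf e_i-\mathbf e_{i'})\otimes\mathbf e_j\otimes(\mathbf e_k-\mathbf e_{k'}), \tag{4}$$

respectively. Here the factors are arrays on the blocks of an arbitrary partition of $V$, and the block for $j$ may be empty.

**Lemma 2.** *Degree-one and degree-two moves are unit moves.*

*Proof.* Summing a variable out of (4) just deletes that coordinate from the subscripts. Each factor still has entries in $\{-1,0,1\}$, and hence so does the product. $\square$

### 3.2 The distribution of the move size

Suppose that we observe marginal tables $\mathbf n_{\mathcal D}$, each on a subset of some clique, and that the current configuration $\mathbf n$ matches them. The sampler gives the integer $\delta$ a weight proportional to $p(\mathbf n+\delta\mathbf z\mid\mathbf n_{\mathcal D})$. If $\mathbf z$ changes an observed table, all the weight is at $\delta=0$ and there is nothing to prove. Otherwise, conditioning contributes only a constant, so we may take

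$$p(\delta)=\begin{cases}p(\mathbf n+\delta\mathbf z)&\text{if }\mathbf n+\delta\mathbf z\ge\mathbf 0,\\ 0&\text{otherwise.}\end{cases}$$

By linearity, $\mathbf n+\delta\mathbf z$ is a configuration whenever it is non-negative. The support of $p(\delta)$ is therefore an interval of integers, on which (3) applies.

**Definition 3.** *The weights $p(\delta)$ are* log-concave *if $p(\delta)^2\ge p(\delta-1)\,p(\delta+1)$ for every integer $\delta$.*

**Theorem 1.** *The weights $p(\delta)$ are log-concave for every unit move, and in particular for every degree-one or degree-two move.*

*Proof.* We may assume that $\delta-1$ and $\delta+1$ are in the support and, replacing $\mathbf n$ by $\mathbf n+\delta\mathbf z$, that $\delta=0$. The factor in parentheses in (3) is geometric in $\delta$ and cancels from the inequality. It therefore suffices to show, for each row $\mathbf a=\mathbf n[r]$ and its change $\mathbf d=\mathbf z[r]$, that

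$$\operatorname{mult}(\mathbf a)^2\ge\operatorname{mult}(\mathbf a-\mathbf d)\operatorname{mult}(\mathbf a+\mathbf d).$$

This is an equality if $\mathbf d=\mathbf 0$. Otherwise, let $N=\sum_i a_i$ and $s=\sum_i d_i$. Since $\mathbf z$ is a unit move, $s$ and every $d_i$ lie in $\{-1,0,1\}$. Since $\mathbf a\pm\mathbf d\ge\mathbf 0$, we have $1\le a_i\le N$ whenever $d_i\ne0$. The identity $(k-1)!\,(k+1)!=(k!)^2(1+1/k)$ now gives

$$\frac{\operatorname{mult}(\mathbf a)^2}{\operatorname{mult}(\mathbf a-\mathbf d)\operatorname{mult}(\mathbf a+\mathbf d)}
=\frac{\prod_{i:\,d_i\ne0}(1+1/a_i)}{(1+1/N)^{|s|}}\ \ge\ 1,$$

because the numerator is a non-empty product of factors that are each at least $1+1/N$. $\square$

This completes the proof of Theorem 4 of [1]. The rest of the paper records consequences and examples.

**Real move sizes.** Algorithm 2 of [1] locates the mode by extending factorials to real arguments with the gamma function. The same comparison shows that this extension is log-concave wherever $\mathbf n+\delta\mathbf z\ge\mathbf 0$. The function $\psi_1(x)=(\log\Gamma)''(x)=\sum_{k\ge0}(x+k)^{-2}$ is positive and decreasing for $x>0$, so each row satisfies

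$$\frac{d^2}{d\delta^2}\log\operatorname{mult}(\mathbf a+\delta\mathbf d)
=s^2\,\psi_1(N+\delta s+1)-\sum_{i:\,d_i\ne0}\psi_1(a_i+\delta d_i+1)\le0.$$

### 3.3 Noisy Observations

In the noise model of [1], entries $n$ of marginal tables are observed independently through positive likelihoods $p(y\mid n)$ that are log-concave in $n$. Each observation multiplies $p(\delta)$ by $p(y\mid n+\delta z)$, where $z$ is the corresponding marginal entry of the move. This factor is log-concave in $\delta$, so Theorem 1 holds for the noisy posterior as well.

## 4 Examples

**Long cycles.** In the migration model, traverse any simple cycle of the trellis. Give an edge the value $+1$ if it is crossed forward in time and $-1$ if it is crossed backward. The cycle crosses each time step equally often in both directions, so each table has total zero. At a node where the cycle reverses its direction in time, the two changes cancel. At any other node of the cycle, inflow and outflow both change by $+1$ or both by $-1$. This is a unit move, so Theorem 1 applies. With $L$ locations, such a move can change $2L$ entries of one table, whereas the moves in (4) change at most four.

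**The condition on separators cannot be dropped.** Take binary variables $X_0,\dots,X_5$, cliques $\{0,v\}$ for $v=1,\dots,5$, constant potentials and $M=4$. On every clique, with $X_0$ as the first index, let

$$\mathbf n_C=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
\mathbf z_C=\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

The clique entries of $\mathbf z$ are $\pm1$, but its separator entries are $\pm2$. By (3), the weight at $\delta=0$ is proportional to $4!\cdot4^4=6144$, while the weights at $\delta=\pm1$ are proportional to $6^5=7776$. The distribution is not even unimodal.

**Concluding Remarks.** Any unit move that preserves the exact observations can be added to the sampler of [1] while keeping the move size log-concave. We have not studied whether such additions, for instance long cycles, improve mixing.
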